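# A short proof of the coverage bound for wild bootstrap confidence bands with Lipschitz kernels

Claude

*Autonomous unpublished manuscript*

Neumann and Polzehl showed that wild bootstrap confidence bands around a local polynomial estimator have coverage error of nearly $(nh)^{-1/2}$, plus a bias term. Their model has a possibly clustered design and independent heteroscedastic errors with bounded moments of all orders. We give a short proof of this result and of the pathwise approximation behind it, with the same rates. It needs no strong approximation theorem and no high-dimensional central limit theorem. A single Skorokhod embedding, with the summands rescaled to keep its clock on schedule, treats both the errors and the bootstrap errors. We assume that the kernel is Lipschitz, as the original proof does implicitly, and we show that continuity alone is not enough.

*Keywords:* Nonparametric regression; confidence bands; wild bootstrap; Skorokhod embedding; anti-concentration

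*Mathematics Subject Classification:* Primary: 62G15; Secondary: 62G08, 62G09, 60F17

## 1. INTRODUCTION

A simultaneous confidence band is useful only if its true level is close to the nominal one. Bands calibrated by an extreme value limit, as in Bickel and Rosenblatt (1973) and Eubank and Speckman (1993), approach their level at logarithmic speed (Hall, 1991). Neumann and Polzehl (1998), cited below as NP, showed that the wild bootstrap does much better. For a local polynomial estimator with bandwidth $h$ and bias $O(h^k)$, and errors with bounded moments of all orders, they obtained the coverage error

$$O\big(n^\delta(nh)^{-1/2}+(nh)^{1/2}(\log n)^{1/2}h^k\big)\quad\text{for every }\delta>0. \tag{1.1}$$

Their proof joins three couplings. Two come from the theorem of Sakhanenko (1991), a deep extension of the Hungarian construction of Komlós, Major and Tusnády (1975). The third links the two resulting Gaussian sequences. The alternative proofs of strong approximation by Chatterjee (2012) and Bhattacharjee and Goldstein (2016) concern special discrete laws and do not cover this model.

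Later work offers other routes. Chernozhukov, Chetverikov and Kato (2014) and Cattaneo, Masini and Underwood (2026) justify bootstrap bands without the Hungarian construction, but their general couplings have slower rates. Lopes and Masini (2026), Chernozhukov, Chetverikov, Kato and Koike (2026) and He and Cheng (2026) reach the exponent $1/2$ in the central limit theorem over rectangles with arbitrary covariance. These theorems are far more general than is needed here. They rest on delicate interpolation and boundary estimates, and they compare distribution functions rather than paths.

We prove (1.1), and the pathwise approximation of NP, from the Skorokhod embedding of a single random variable. This embedding was applied to local polynomial estimators by Neumann and Kreiss (1998). In its usual form it approximates the partial sums of $N$ variables only to order $N^{1/4}$ (Kiefer, 1969), because its clock drifts by $\sqrt N$. Slowly varying weights hardly notice such a drift, except where the summation ends. We remove the drift there by a simple rule: before embedding a summand, multiply its variance by the ratio of the time actually left to the time that should be left. The same construction applies to the bootstrap errors, so one lemma replaces all three couplings.

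Several ideas are borrowed. Rescaling time in blocks of length $nh$ and writing the error as a Wiener integral come from the Gaussian step of NP. There the scale factor is computed from the whole block, which cannot be done in advance for Skorokhod times. Adaptively controlled martingale embeddings also appear in Eldan, Mikulincer and Zhai (2020). Our anti-concentration argument is a version of those of Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015). The final comparison of quantiles is standard; see Chernozhukov, Chetverikov and Kato (2013). To our knowledge, the sequential rule and its use in place of Sakhanenko's theorem are new.

One hypothesis differs from the printed statement. NP list only continuity as a smoothness condition on the kernel $K$. In deriving their (6.6) and (6.9), however, they use that neighbouring weights differ by $O((nh)^{-2})$. For a local constant fit on an equidistant design with $nh\to\infty$, this forces $K$ to be Lipschitz. We therefore state the Lipschitz condition explicitly. Section 3 shows that the theorem is false if it is simply dropped.

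## 2. THE BANDS AND THE MAIN RESULT

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at nonrandom points $0\le x_1\le\dots\le x_n\le1$. The errors are independent and centred, with variances $v_i$. We use the following assumptions.

- $(A_E)$ $\;0<v_{\inf}\le v_i\le v_{\sup}<\infty$ and $E|\varepsilon_i|^q\le C(q)<\infty$ for all $i$ and $q$.
- $(A_D)$ $\;C_1(n|I|-\log n)\le\#\{i:x_i\in I\}\le C_2(n|I|+\log n)$ for all intervals $I\subset[0,1]$, where $0<C_1\le C_2<\infty$.
- $(A_S)$ $\;m\in C^r[0,1]$.
- $(A_K)$ $\;K$ is Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere.

The first three are those of NP. They write $(A_D)$ for intervals $[a,b)$; our form also counts design points at $1$.

Let $\hat m(x)=\sum_jw_j(x)Y_j$ be the value at $x$ of the polynomial of degree at most $p$ fitted by least squares with weights $K((x-x_j)/h)$. Put

$$N=nh,\qquad k=\min\{r,p+1\}.$$

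We take $h\le1$ and $N\ge8(p+1)\log n$. Under $(A_D)$, a lower bound of this order is needed to guarantee that $\hat m$ exists, and outside this range (1.1) says nothing.

Throughout, $\delta>0$ is fixed but arbitrary. Constants $C$, including those implied by $O$ and $\asymp$, never depend on $n$, $h$, $x$ or the level $\alpha$. Suprema over $x$ are taken over all of $[0,1]$.

The first lemma collects the routine properties of the weights.

**LEMMA 2.1** *Assume $(A_D)$, $(A_S)$, $(A_K)$. Then, for all $x,x'\in[0,1]$:*

*(i) $|w_j(x)|\le C/N$, and $w_j(x)=0$ outside a set of at most $CN$ consecutive indices;*

*(ii) $|w_i(x)-w_j(x)|\le C(|i-j|+\log n)/N^2$ and $|w_j(x)-w_j(x')|\le Cn^2|x-x'|$;*

*(iii) $\sum_jw_j^2(x)\asymp1/N$ and $|\sum_jw_j(x)m(x_j)-m(x)|\le Ch^k$.*

Let $\eta_1,\dots,\eta_n$ be independent of the data $Y$ and i.i.d. from a fixed law with mean $0$, variance $1$ and all moments finite. NP consider standard normal variables and random signs. With residuals $\hat\varepsilon_j=Y_j-\hat m(x_j)$, the bootstrap process is

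$$\hat m_0^*(x)=\sum_jw_j(x)\hat\varepsilon_j\eta_j .$$

We compare both $\hat m-m$ and $\hat m_0^*$ with the Gaussian process

$$G(x)=\sum_jw_j(x)\xi_j,\qquad \xi_j\sim\mathcal N(0,v_j)\text{ independent}.$$

The following abbreviates a notation of NP.

**Definition 2.1** We write $X_n=\tilde O(a_n)$ if for every $\lambda>0$ there is a $C$ such that $P(|X_n|>Ca_n)\le Cn^{-\lambda}$ for all $n$.

The next lemma is the heart of the proof.

**LEMMA 2.2** *Assume $(A_D)$, $(A_K)$ and $v_{\inf}\le v_j\le v_{\sup}$. Let $y_1,\dots,y_n,\zeta_1,\dots,\zeta_n$ be independent random variables with uniformly bounded moments of each order, $E\zeta_j=0$ and $E(y_j\zeta_j)^2=v_j$. Then versions of $(y,\zeta)$ and $\xi$ can be defined on one probability space so that $\xi$ is independent of $y$ and*

$$\sup_x\Big|\sum_jw_j(x)y_j\zeta_j-G(x)\Big|=\tilde O(n^\delta/N).$$

We apply it with $(y_j,\zeta_j)=(1,\varepsilon_j)$ and with $(y_j,\zeta_j)=(\varepsilon_j,\eta_j)$. This couples the unconditional law of $\hat m-m$ with the conditional law of $\hat m_0^*$. Our three theorems carry the same numbers as their counterparts in NP.

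**THEOREM 2.1** *Assume $(A_D)$, $(A_E)$, $(A_S)$, $(A_K)$. There are versions of $(\varepsilon,\eta)$ and a copy $\varepsilon^\circ$ of $\varepsilon$, independent of $\varepsilon$, such that the estimator $\hat m^\circ$ computed from $m(x_i)+\varepsilon_i^\circ$ satisfies*

$$\sup_x\big|(\hat m^\circ(x)-m(x))-\hat m_0^*(x)\big|=\tilde O\big(n^\delta(nh)^{-1}+h^k\big).$$

*For every $\lambda$, the corresponding probability bound also holds conditionally on $Y$, for all $Y$ in a set of probability $1-O(n^{-\lambda})$.*

### 2.1. Bands of Uniform Size

To pass from paths to probabilities, we need to know that the supremum of $|G|$ rarely falls into a given short interval.

**LEMMA 2.3** *Assume $(A_D)$, $(A_E)$, $(A_K)$. Let $s$ be a nonrandom continuous function with $s(x)\asymp N^{-1/2}$, and let $M=\sup_x|G(x)|/s(x)$. Then $M=\tilde O(\sqrt{\log n})$. Its distribution function $F$ is continuous, and*

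$$F(b)-F(a)\le C\big((b-a)\sqrt{\log n}+n^{-1}\big)\quad\text{for all }a<b.$$

Let $t_\alpha^*$ be the $(1-\alpha)$-quantile of $\sup_x|\hat m_0^*(x)|$ given $Y$. The main result is as follows.

**THEOREM 2.2** *Assume $(A_D)$, $(A_E)$, $(A_S)$, $(A_K)$. Then, uniformly in $\alpha\in(0,1)$,*

$$P\big(|\hat m(x)-m(x)|\le t_\alpha^*\text{ for all }x\in[0,1]\big)=1-\alpha+O\big(n^\delta(nh)^{-1/2}+(nh)^{1/2}(\log n)^{1/2}h^k\big).$$

### 2.2. Bands of Variable Size

The variance $V(x)=\sum_jw_j^2(x)v_j$ of $\hat m(x)$ is estimated by $\hat V(x)=\sum_jw_j^2(x)\hat\varepsilon_j^2$. Let $t_\alpha^{**}$ be the $(1-\alpha)$-quantile of $\sup_x|\hat m_0^*(x)|/\hat V(x)^{1/2}$ given $Y$. We read $0/0$ as $0$, and $a/0$ as $\infty$ for $a>0$.

**THEOREM 2.3** *Assume $(A_D)$, $(A_E)$, $(A_S)$, $(A_K)$. Then, uniformly in $\alpha\in(0,1)$,*

$$P\big(|\hat m(x)-m(x)|\le \hat V(x)^{1/2}\,t_\alpha^{**}\text{ for all }x\in[0,1]\big)=1-\alpha+O\big(n^\delta(nh)^{-1/2}+(nh)^{1/2}(\log n)^{1/2}h^k\big).$$

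## 3. EXAMPLE: A CONTINUOUS KERNEL FOR WHICH THE BAND FAILS

This section is not used in the proofs of the theorems. It shows why some condition beyond continuity of $K$ has to appear in them. We do not claim that $(A_K)$ is the weakest such condition.

**PROPOSITION 3.1** *Let $p=0$, $m=0$, $x_j=j/n$ and $h=n^{-1/2}$. Let the $\varepsilon_j$ be symmetric random signs and the $\eta_j$ standard normal. There is a continuous kernel $K$, positive on $(-1,1)$ and zero elsewhere, such that for every $\alpha\in(0,1)$ the coverage probability of $\hat m\pm t_\alpha^*$ tends to zero along a subsequence.*

Here $(A_D)$, $(A_E)$ and $(A_S)$ hold with $k=1$, and the bound (1.1) tends to zero for $\delta<1/4$.

## 4. PROOFS

We may suppose that $\delta\le1$. Put $A=n^{\delta/3}$. Bounded $n$ can be absorbed into the constants, so we also suppose that $A\ge2$. We use three classical facts.

**(M)** Let $X_j$ be independent and centred, with uniformly bounded moments of each order. For nonrandom $b$ and $q\ge2$, we have $E|\sum b_jX_j|^q\le C_q\|b\|^q$, where $\|\cdot\|$ is the Euclidean norm (Whittle, 1960). Hence $P(|\sum b_jX_j|>A\|b\|)=O(n^{-\lambda})$ for every $\lambda$.

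**(S)** For every centred law with finite variance, there is a stopping time $\sigma$ of a Brownian motion $B$ such that $B(\sigma)$ has this law and $E\sigma=EB(\sigma)^2$ (Billingsley, 1995, Theorem 37.6). The Burkholder–Davis–Gundy and Doob inequalities give $E\sigma^q\le C_qE|B(\sigma)|^{2q}$ for $q\ge1$.

**(E)** Let $W$ be a Brownian motion, and let $H$ be predictable with $\int_0^\infty H^2dt<\infty$ almost surely. Then, for $a,b>0$,

$$P\Big(\Big|\int_0^\infty H\,dW\Big|\ge a,\ \int_0^\infty H^2dt\le b\Big)\le2e^{-a^2/(2b)}.$$

This is the exponential martingale inequality (Revuz and Yor, 1999, Chapter IV).

*Proof of Lemma 2.1* Put $z_j=(x-x_j)/h$ and $\pi(z)=(1,z,\dots,z^p)^\top$. Then $w_j(x)$ is the first entry of

$$N^{-1}S_x^{-1}K(z_j)\pi(z_j),\qquad\text{where } S_x=N^{-1}\sum_jK(z_j)\pi(z_j)\pi(z_j)^\top .$$

The set $[x-h/2,x+h/2]\cap[0,1]$ contains $p+1$ intervals of length $h/(4p+4)$, separated by gaps of that length. By $(A_D)$, each contains at least $C_1N/(8p+8)$ design points. If one point is chosen from each interval, Lagrange interpolation gives $\sum(a^\top\pi(z_j))^2\ge\|a\|^2/C$ for the sum over the chosen points. Since $K$ is bounded away from zero on $[-1/2,1/2]$, it follows that $\|S_x^{-1}\|\le C$. With the upper bound in $(A_D)$, this proves (i).

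The functions $K\pi$ and $K\pi\pi^\top$ are bounded and Lipschitz. The lower bound in $(A_D)$, applied to the open interval between $x_i$ and $x_j$, gives $|z_i-z_j|\le C(|i-j|+\log n)/N$. Also, $x\mapsto S_x^{-1}$ has Lipschitz constant at most $Ch^{-2}\le Cn^2$. This proves (ii).

The weights reproduce polynomials of degree at most $p$, so Taylor's formula and (i) bound the bias. In particular $\sum_jw_j(x)=1$, and then (i) and the Cauchy–Schwarz inequality give $\sum_jw_j^2(x)\asymp1/N$. Only the bias bound uses $(A_S)$. □

Lemma 2.1 lets us pass from a fixed $x$ to the supremum.

**(U)** Let $l\in\{1,2\}$, $a_n\ge n^{-2}$ and $\max_j|X_j|=\tilde O(n)$. If $\sum_jw_j^l(x)X_j=\tilde O(a_n)$ with constants free of $x$, then $\sup_x|\sum_jw_j^l(x)X_j|=\tilde O(a_n)$.

Indeed, take a union bound over a grid of mesh $n^{-6}$. Between grid points the sum changes by at most $Cn^{-3}\max_j|X_j|$.

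*Proof of Lemma 2.2* Cut $\{1,\dots,n\}$ into consecutive blocks of length $\lfloor N\rfloor$, the last possibly shorter. We couple the blocks independently of each other. For each $x$, only a bounded number of blocks carry nonzero weights.

By (U), it therefore suffices to treat one block, relabelled $1,\dots,L$ with $L\le N$. We construct a coupling, not depending on $x$, such that

$$\sum_{j=1}^Lu_j(y_j\zeta_j-\xi_j)=\tilde O(A^3),\qquad\text{where }u_j=Nw_j(x). \tag{4.1}$$

About the $u_j$ we use only that

$$|u_j|\le C,\qquad|u_i-u_j|\le C(|i-j|+\log n)/N. \tag{4.2}$$

*The construction.* Define the schedule, the deadline and the scheduled remaining time by

$$t_j=v_1+\dots+v_j,\qquad D=t_L+A^2,\qquad R_j=D-t_j\qquad(0\le j\le L).$$

Let $W$ be a Brownian motion independent of $y$, in a filtration that contains $y$ at time zero. Set $\xi_j=W(t_j)-W(t_{j-1})$. Then $\xi$ has the required law and is independent of $y$.

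We define stopping times $0=T_0\le T_1\le\dots\le T_L$ recursively. Given $T_{j-1}$, put

$$c_j=\Big(\frac{D-T_{j-1}}{R_{j-1}}\Big)^{1/2}\ \text{ if }T_{j-1}<D,\qquad c_j=1\ \text{ otherwise}. \tag{4.3}$$

If $y_j\ne0$, the strong Markov property and scaling show that

$$B_j(t)=\frac{W(T_{j-1}+c_j^2y_j^2t)-W(T_{j-1})}{c_jy_j}$$

is a Brownian motion independent of the past at time $T_{j-1}$. If $y_j=0$, let $B_j$ be a fresh independent Brownian motion. Let $\sigma_j$ be the stopping time of $B_j$ that (S) provides for the law of $\zeta_j$, and set

$$\zeta_j=B_j(\sigma_j),\qquad\tau_j=y_j^2\sigma_j,\qquad T_j=T_{j-1}+c_j^2\tau_j .$$

Each pair $(\zeta_j,\sigma_j)$ is independent of $y$ and of the earlier pairs. Thus $(y,\zeta)$ has the required law. Moreover, the $\tau_j$ are independent, with means $v_j$ and uniformly bounded moments of each order. By construction,

$$y_j\zeta_j=c_j^{-1}\big(W(T_j)-W(T_{j-1})\big). \tag{4.4}$$

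*The clock stays on schedule.* Put $\theta_j=(v_j-\tau_j)/R_j$. Since $R_j\ge A^2$ and $R_i\ge R_j+(j-i)v_{\inf}$ for $i\le j$, we have $\sum_{i\le j}R_i^{-2}\le C/R_j$. By (M), there is an event $\Omega_1$, of probability $1-O(n^{-\lambda})$ for every $\lambda$, on which

$$|\tau_j-v_j|\le A,\qquad\Big|\sum_{i\le j}\theta_i\Big|\le CAR_j^{-1/2}\qquad(1\le j\le L).$$

On $\Omega_1$ we also have $|\theta_j|\le1/2$ and $\sum_{i\le j}\theta_i^2\le CA^2/R_j\le CAR_j^{-1/2}$.

If $T_{j-1}<D$, then (4.3) gives

$$D-T_j=c_j^2(R_{j-1}-\tau_j)=c_j^2R_j(1+\theta_j).$$

By induction, on $\Omega_1$ the deadline is never reached, and

$$\frac{D-T_j}{R_j}=\prod_{i\le j}(1+\theta_i).$$

Now $|\log(1+\theta)-\theta|\le\theta^2$ for $|\theta|\le1/2$, and $AR_j^{-1/2}\le1$. Hence the product differs from $1$ by at most $CAR_j^{-1/2}$. It follows that, on $\Omega_1$,

$$|c_j-1|\le CAR_{j-1}^{-1/2},\qquad|T_j-t_j|\le CAR_j^{1/2}. \tag{4.5}$$

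In particular, $\max_j|T_j-t_j|\le CA^2\sqrt N$, while at the end of the block $|T_L-t_L|\le CA^2$.

*The error.* By (4.4), the sum in (4.1) equals $\int_0^\infty(f+g-g_0)\,dW$, with the predictable step functions

$$f=\sum_ju_j(c_j^{-1}-1)1_{(T_{j-1},T_j]},\qquad g=\sum_ju_j1_{(T_{j-1},T_j]},\qquad g_0=\sum_ju_j1_{(t_{j-1},t_j]}.$$

We bound the integrand on $\Omega_1$. By (4.5),

$$\int f^2dt=\sum_ju_j^2(1-c_j)^2\tau_j\le CA^3\sum_jR_{j-1}^{-1}\le CA^3\log n\le CA^4 .$$

If $t\in(T_{j-1},T_j]\cap(t_{i-1},t_i]$, then $(|i-j|-1)v_{\inf}\le\max_l|T_l-t_l|\le CA^2\sqrt N$. So (4.2) gives $|g-g_0|\le CA^2N^{-1/2}$ up to time $\min\{T_L,t_L\}$. Between $T_L$ and $t_L$ we have $|g-g_0|\le C$, and afterwards both functions vanish. As $t_L\le CN$,

$$\int(g-g_0)^2dt\le CA^4t_L/N+C|T_L-t_L|\le CA^4 .$$

By (E), the sum in (4.1) exceeds $A^3$ in absolute value with probability at most $2e^{-A^2/C}+P(\Omega_1^c)$. This proves (4.1). □

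*Proof of Theorem 2.1* Lemma 2.2 with $(y,\zeta)=(1,\varepsilon)$ and the bias bound give a first probability space, on which

$$\sup_x|\hat m(x)-m(x)-G(x)|=\tilde O(n^\delta/N+h^k). \tag{4.6}$$

Next write $\hat\varepsilon_j=\varepsilon_j-e_j$, where $e_j=\hat m(x_j)-m(x_j)$. By (M) and Lemma 2.1,

$$\max_j|e_j|=\tilde O(\kappa),\qquad\text{where }\kappa=AN^{-1/2}+h^k. \tag{4.7}$$

Applying (M) conditionally on $Y$, and then (U), we get

$$\sup_x\Big|\sum_jw_j(x)e_j\eta_j\Big|=\tilde O(AN^{-1/2}\kappa)=\tilde O(A^2/N+h^{2k}).$$

So Lemma 2.2 with $(y,\zeta)=(\varepsilon,\eta)$ gives a second space, on which

$$\sup_x|\hat m_0^*(x)-G(x)|=\tilde O(n^\delta/N+h^k)\quad\text{and $\xi$ is independent of }Y. \tag{4.8}$$

On the second space, use independent randomization to draw $\varepsilon^\circ$ from the conditional law that $\varepsilon$ has given $\xi$ on the first. Then $(\varepsilon^\circ,\xi)$ is independent of $Y$, and (4.6) holds for $\hat m^\circ$. The triangle inequality proves the first assertion. The conditional assertion follows from it, used with $2\lambda$, by Markov's inequality. □

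*Proof of Lemma 2.3* The Gaussian tail bound and (U) give $M=\tilde O(\sqrt{\log n})$. Also $M>0$ almost surely. It therefore suffices to prove

$$P(a<M\le b)\le C(b-a)(1+b)\qquad(0\le a<b). \tag{4.9}$$

Indeed, (4.9) excludes atoms. The stated bound follows by applying (4.9) below the level $C\sqrt{\log n}$ and the tail bound above it.

Let $(X_i)$ list the variables $\pm G(x)/s(x)$ for $x$ in a finite set. Their standard deviations satisfy $\gamma_i\ge1/C$. Put $Z_i=X_i/\gamma_i$, and let $E_i$ be the event that $i$ is the smallest index $l$ maximizing $Z_l-a/\gamma_l$. If $a<\max_lX_l\le b$ and $E_i$ occurs, then $a<X_i\le b$.

Fix $i$ and condition on the variables $Z_l-\operatorname{cov}(Z_l,Z_i)Z_i$, which are independent of $Z_i$. The covariances are at most $1$, so each $Z_i-Z_l$ is now a nondecreasing function of $Z_i$. Hence $E_i=\{Z_i\in J\}$, where $z\in J$ implies $[z,\infty)\subset J$. For $z\in J\cap(a/\gamma_i,b/\gamma_i]$, the Mills ratio bound for the standard normal density $\varphi$ gives

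$$\varphi(z)\le(1+z)\int_z^\infty\varphi\le C(1+b)\int_J\varphi .$$

Integrating over these $z$ and removing the conditioning, we obtain

$$P(E_i,\ a<X_i\le b)\le C(b-a)(1+b)P(E_i).$$

The $E_i$ form a partition, so summing over $i$ proves (4.9) for $\max_lX_l$. Let the finite set increase to a dense subset of $[0,1]$. The maxima increase to $M$, and Fatou's lemma gives (4.9). □

*Proof of Theorem 2.2* Take $s=N^{-1/2}$ in Lemma 2.3, and put

$$U=\sqrt N\sup_x|\hat m(x)-m(x)|,\qquad U^*=\sqrt N\sup_x|\hat m_0^*(x)|,\qquad\Delta=n^\delta N^{-1/2}+N^{1/2}h^k .$$

By (4.6) and (4.8), on the respective spaces,

$$P(|U-M|>C\Delta)\le Cn^{-2},\qquad P(|U^*-M|>C\Delta)\le Cn^{-2}. \tag{4.10}$$

On the second space $M$ is independent of $Y$. By Markov's inequality, $P(|U^*-M|>C\Delta\mid Y)\le n^{-1}$ for $Y$ in a set $\Omega_0$ of probability at least $1-C/n$. Put $\rho=C(\Delta\sqrt{\log n}+n^{-1})$ with $C$ large. Then $P(Y\notin\Omega_0)\le\rho$, and Lemma 2.3 gives

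$$\sup_t|P(U\le t)-F(t)|\le\rho,\qquad\sup_t|P(U^*\le t\mid Y)-F(t)|\le\rho\quad(Y\in\Omega_0).$$

These statements concern only the law of $(\varepsilon,\eta)$, so the couplings are no longer needed.

Let $q^*$ be the conditional $(1-\alpha)$-quantile of $U^*$. If $1-\alpha-2\rho>0$, choose a nonrandom $q$ with $F(q)=1-\alpha-2\rho$. Then $q^*\ge q$ for $Y\in\Omega_0$, and so

$$P(U\le q^*)\ge P(U\le q)-\rho\ge1-\alpha-4\rho .$$

If $1-\alpha-2\rho\le0$, this lower bound is trivial. The same argument at the level $1-\alpha+2\rho$ gives $P(U\le q^*)\le1-\alpha+4\rho$.

The event $\{U\le q^*\}$ is the coverage event, and $\rho=O(n^{2\delta}N^{-1/2}+(N\log n)^{1/2}h^k)$. Since $\delta$ is arbitrary, the theorem follows. □

*Proof of Theorem 2.3* Take $s=V^{1/2}$ in Lemma 2.3. Let $U$ and $U^*$ now be the suprema of $|\hat m-m|/\hat V^{1/2}$ and $|\hat m_0^*|/\hat V^{1/2}$. By the preceding proof, it suffices to verify (4.10).

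Put $\tilde V(x)=\sum_jw_j^2(x)\varepsilon_j^2$. By (M) and (U), $\sup_x|\tilde V-V|=\tilde O(AN^{-3/2})$. The triangle inequality in $\mathbb R^n$ gives $|\hat V^{1/2}-\tilde V^{1/2}|\le CN^{-1/2}\max_j|e_j|$. Using $V\asymp1/N$ and (4.7), we get

$$\sup_x\big|(\hat V(x)/V(x))^{1/2}-1\big|\le C\kappa$$

outside an event of probability $O(n^{-2})$. We may assume $C\kappa\le1/2$, since $\kappa\le\Delta$ and the theorem is otherwise trivial. Then, outside an event of probability $O(n^{-2})$,

$$|U-M|\le C\sqrt N\sup_x|\hat m-m-G|+C\kappa M\le C\Delta+C\kappa\sqrt{\log n}\le C\Delta .$$

The last step uses $A\sqrt{\log n}\le Cn^\delta$ and $\log n\le N$. The same estimate holds for $U^*$, with (4.8) in place of (4.6). □

*Proof of Proposition 3.1* Put $K_0(z)=(1-|z|)_+$ and $a_l=100^{-l}$. We shall choose Lipschitz functions $g_l:\mathbb R\to[-1,1]$ and set

$$K_l=K_0\Big(1+\sum_{i=1}^la_ig_i\Big),\qquad K=\lim_{l\to\infty}K_l .$$

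For any such choice, each $K_l$ satisfies $(A_K)$, and $|K-K_l|\le a_lK_0/99$ for $l\ge0$. So $K$ is continuous, positive on $(-1,1)$ and zero elsewhere.

For a function $Q$ and a vector $b$, write $Q[b](x)=\sum_jQ(z_j)b_j/\sum_jK_0(z_j)$, where $z_j=(x-x_j)/h$. Operations on vectors are taken entrywise. Then

$$\hat m=K[\varepsilon]/K[1],\qquad\hat m_0^*=K[\hat\varepsilon\eta]/K[1],\qquad|K[1]-1|\le1/99 .$$

Suppose $g_1,\dots,g_{l-1}$ have been chosen. Apply (M) and (U) with small $\delta$, and note that $E|\eta_j|<0.8$. We find $n=n_l>n_{l-1}$ such that each of the bounds

$$\sup_x|K_{l-1}[\varepsilon]|\le a_l/99,\qquad\sup_x|K_{l-1}[b\eta]|\le a_l/99,\qquad\sup_xK_0[|\eta|]\le0.8 \tag{4.11}$$

fails with probability at most $1/l$. For the second bound, this holds for every fixed $b\in[-2,2]^n$.

Choose distinct points $x^\omega\in(1/2,1/2+1/n)$, one for each $\omega\in\{-1,1\}^n$. The numbers $(x^\omega-x_j)/h$ are all distinct. Hence there is a piecewise linear $g_l:\mathbb R\to[-1,1]$ with $g_l((x^\omega-x_j)/h)=\omega_j$ for all $\omega$ and $j$. This completes the recursive definition of $K$.

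Let $n=n_l$, and suppose that the first bound in (4.11) holds. Since $(K_0g_l)[\varepsilon](x^\varepsilon)=1$, we have $\hat m(x^\varepsilon)\ge0.97a_l$. Since $|K-K_{l-1}|\le100a_lK_0/99$, we also have $\sup_x|\hat m|\le101a_l/98$, and so $|\hat\varepsilon_j|\le1.02$ for all $j$.

Now use the other two bounds with $b=\hat\varepsilon$. With conditional probability at least $1-2/l$,

$$\sup_x|\hat m_0^*(x)|\le\frac{1+100\cdot1.02\cdot0.8}{98}\,a_l<0.85a_l .$$

For $l>2/\alpha$ this gives $t_\alpha^*\le0.85a_l<\hat m(x^\varepsilon)$, and the band misses $m=0$. The coverage probability at $n=n_l$ is therefore at most $1/l$. □
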